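# Spatial Lag Model with Time-lagged Effects: Optimal Rates and Inference for Regular Panels of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam and Qian estimate a dynamic spatial lag model, whose weight matrices are linear combinations of specified ones, by least squares on $N^2$ instrumental moment conditions. Their theory restricts the growth of the panel dimension $N$ relative to the sample size $T$. We show that their estimator needs such a restriction, and construct a jackknifed estimator that does not. The sharpest results are for *regular panels*: bounded linear filters of cross-sectionally independent, possibly nonlinear time series with eight moments and polynomially decaying functional dependence. With strictly exogenous instruments of total strength of order $N$, the error is of order $\{T\min(N,T)\}^{-1/2}$ however fast $N$ grows, and this rate is minimax. If the spectral densities of the errors and instruments are also bounded below, the estimator is asymptotically normal with a feasible variance estimator. Thresholding then gives the oracle property, provided the non-zero coefficients are not too small. We also find the exact instrument strength needed for consistency. A general version of the upper bound allows common factors.

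*Key words:* Spatial econometrics; Many moment conditions; Jackknife; Minimax rate; Functional dependence.

*JEL classification:* C31; C33; C36.

## 1 Introduction

Spatial lag models describe interactions among units through weight matrices, and the researcher usually has several plausible matrices to choose from. Lam and Qian (n.d.), hereafter LQ, let the data choose. The matrix at each time lag is an unknown linear combination of $M$ specified ones. To deal with endogeneity, they use the covariance between the instrument of every unit and the error of every unit. The user therefore need not know which instruments move which units.

Put $\lambda_T=\{\log(T\vee N)/T\}^{1/2}$. LQ state the rate $\lambda_TN^{-1/2+1/(2w)}$, together with asymptotic normality and an oracle property. Their conditions include $\lambda_TN^{1-a}\to0$ and $N=o(T^{w/4-1/2}\log^{w/4}T)$, where $w$ is a moment index and $a$ measures instrument strength. If each instrument is correlated with a bounded number of units, then $a=0$ and $T$ must be much larger than $N^2$. Lam and Souza (2020) study a related model with a sparse adjustment matrix. Cen, Chen and Lam (2025) allow varying coefficients and obtain the same rate as LQ, under conditions that force $N=o(T)$.

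Another line of work builds moment conditions from known transformations of the data, following Kelejian and Prucha (1998). Lee and Yu (2014) and Gupta, Qu and Zhang (2026) reach the rate $(NT)^{-1/2}$ in this way. They need the chosen moments to identify the parameters, which does not follow from identification by all the cross-unit moments.

The obstacle for large $N$ is the many-moment bias studied by Han and Phillips (2006). Dou, Parrella and Yao (2016) meet it in a related spatial model and discard most of their equations. For independent observations it is removed by the jackknife; see Angrist, Imbens and Krueger (1999), Newey and Windmeijer (2009) and Chao et al. (2012). Wang and Shao (2020) delete pairs of nearby times when testing the mean of a high dimensional time series. We use both ideas, together with the centering of Gram matrices by row and column effects (Székely and Rizzo, 2014; Zhang, 2026). Our additional step is to regress out one effect for each time lag. This removes the traces of the autocovariance matrices exactly, however large they are.

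The results are as follows.

1. Theorem 1 gives a rate under a single identification condition. With the orders of magnitude and rate conditions used by LQ, this rate is strictly faster than theirs.
2. Theorems 2 and 3 give feasible asymptotic normality and the oracle property under a non-degeneracy condition. For regular panels with strong instruments and spectral densities bounded below, no condition links $N$ to $T$ (Corollary 1).
3. Theorem 4 shows that the rate is minimax over regular panels at every instrument strength. Proposition 1 gives a regular panel in which the LQ estimator is inconsistent unless $N=o(T)$.

Our assumptions and those of LQ are not nested. We need eight moments instead of exponential tails. On the other hand, we bound serial dependence uniformly over linear combinations instead of entry by entry, and we need a faster polynomial decay. When $N$ exceeds a power of $T$, we also restrict cross-sectional dependence. The paper is theoretical and reports no numerical work.

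Section 2 defines the estimators, Section 3 states their properties, and Section 4 discusses implementation. Proofs are in the Appendix.

## 2 Methodology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a random variable, $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ and $\xi^\circ=\xi-\mathbb E\xi$.

### 2.1 The Model

Let $y_t\in\mathbb R^N$ satisfy

$$y_t=\mu+\sum_{j=0}^pW_jy_{t-j}+X_t\beta+\epsilon_t,\qquad W_j=\sum_{i=1}^M\delta_{ji}W_{0i}. \tag{2.1}$$

The $W_{0i}$ are known and have zero diagonals. The $N\times K$ matrix $X_t$ may be endogenous and may contain lags of $y_t$. Collect the vectors $W_{0i}y_{t-j}$ and the columns of $X_t$ in $Z_t=(z_{t,1},\dots,z_{t,d})$, where $d=M(p+1)+K$ is fixed. With $\theta=(\delta',\beta')'$,

$$y_t=\mu+Z_t\theta+\epsilon_t,\qquad t=1,\dots,T.$$

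We observe instruments $b_t\in\mathbb R^L$. For the instrument matrix $B_t$ of LQ one may take $b_t=\operatorname{vec}(B_t)$ or $b_t=B_t\gamma$, and lags may be appended. Define

$$\Gamma_i=\operatorname{cov}(z_{t,i},b_t),\qquad G=(\langle\Gamma_i,\Gamma_j\rangle)_{i,j\le d},\qquad g=\lambda_{\min}(G).$$

No sparsity or other structure is imposed on the $N\times L$ matrices $\Gamma_i$.

### 2.2 Jackknifed least square estimation

The moment conditions are $\operatorname{cov}(y_t,b_t)=\sum_i\theta_i\Gamma_i$. Least squares on their sample version has, up to demeaning, the score $T^{-2}\sum_{s,t}(b_s'b_t)Z_s'\epsilon_t$. This is biased because both factors have means that are traces of large matrices. Deleting nearby pairs $(s,t)$ shrinks these traces, but they still grow with $N$. By stationarity, however, they depend only on $t-s$.

Choose an integer $m\ge1$ and let

$$D=\{(s,t):1\le s,t\le T,\ |s-t|>m\}.$$

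Let $Q$ be the orthogonal projection of $\mathbb R^D$ onto the arrays of the form $f_1(s)+f_2(t)+f_3(t-s)$, and let $P=I-Q$. The rank of $Q$ is at most $4T$. With $\pi=P\{(b_s'b_t)_{(s,t)\in D}\}$, define

$$\widehat G=T^{-2}\sum_D\pi_{st}Z_s'Z_t,\qquad \widehat\theta=\widehat G^{-1}T^{-2}\sum_D\pi_{st}Z_s'y_t. \tag{2.2}$$

To estimate the variance, let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos\{\pi j(t-1/2)/T\}$ for $1\le j\le J<T$. These satisfy $T^{-1}\sum_t\phi_i(t)\phi_j(t)=1\{i=j\}$. Apply $P$ to each coordinate of the array $Z_s'(y_t-Z_t\widehat\theta)$ and call the result $\widehat\rho_{st}$. Put

$$\widehat S_{ij}=T^{-2}\sum_D\phi_i(s)\phi_j(t)\pi_{st}\widehat\rho_{st}.$$

Let $\widehat V$ be the symmetric part of $J^{-1}\sum_{j=1}^J\widehat S_{0j}(\widehat S_{0j}+\widehat S_{j0})'$, and set

$$\widehat\Sigma=\widehat G^{-1}\widehat V\widehat G^{-1}. \tag{2.3}$$

This combines the two-term jackknife variance of Chao et al. (2012) with series estimation of a long-run variance (Phillips, 2005; Müller, 2007).

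### 2.3 Selection of specified spatial weight matrices

Given $\gamma_T>0$, delete each regressor $W_{0i}y_{t-j}$ whose coefficient satisfies $|\widehat\theta_\ell|\le\gamma_T\widehat\Sigma_{\ell\ell}^{1/2}$. Recompute (2.2) and (2.3) with the remaining regressors. Call the results $\widetilde\theta=(\widetilde\delta',\widetilde\beta')'$ and $\widetilde\Sigma$, with the deleted coefficients set to zero.

## 3 Theoretical Properties

Limits are taken as $T\to\infty$. The dimensions $N$ and $L$ and the law of the data may depend on $T$. The positive constants $c$, $C$ and $\alpha>1$ do not. In assumptions and proofs, $b_t$ and $Z_t$ denote the centered series.

Let $x_t=H(e_t,e_{t-1},\dots)$ with $e_t$ independent and identically distributed, as in Wu (2005). Following Hörmann and Kokoszka (2010), take an independent copy $\{e^{[t]}_s\}_s$ of the innovations for each $t$, and put

$$x_t^{(k)}=H(e_t,\dots,e_{t-k+1},e^{[t]}_{t-k},e^{[t]}_{t-k-1},\dots).$$

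Then $x^{(k)}_t$ has the law of $x_t$. Such variables at two sets of times are independent if the sets are at distance at least $k$. For scalar $x_t$, the norm $\|x_t-x_t^{(k)}\|_q$ is at most the tail sum $\Theta_{k,q}$ of functional dependence measures used by LQ.

### 3.1 Main assumptions

**M1.** The process $(b_t,Z_t,\epsilon_t)$ has the above form, and $\mathbb E\epsilon_t=0$. The series $b_t$ and $\epsilon_t$ are driven by two independent subvectors of $e_t$.

**M2.** There is a positive semidefinite matrix $\Lambda$ such that, for all vectors $u$ and all $k\ge1$,

$$\|u'\epsilon_t\|_8+k^\alpha\|u'(\epsilon_t-\epsilon_t^{(k)})\|_8\le C|u|,$$

$$\|u'b_t\|_8+k^\alpha\|u'(b_t-b_t^{(k)})\|_8\le C(u'\Lambda u)^{1/2}.$$

Also $\|\,|z_{t,i}|\,\|_8\le CN^{1/2}$. We write $\sigma_b=\|\Lambda\|_F$.

**M3.** There is a number $\sigma_z$ such that $\|z_{s,i}^{(1)\prime}z_{t,j}^{(1)}\|_4\le C\sigma_z$ for $s\ne t$, and such that the following holds. For $(x,w,\sigma)$ equal to $(b,b,\sigma_b)$, $(z_i,\epsilon,N^{1/2})$ or $(z_i,z_j,\sigma_z)$,

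$$\|(x_s'w_t-x_s^{(k)\prime}w_t^{(l)})^\circ\|_4\le C\sigma(k\wedge l)^{-\alpha}$$

for all $k,l\ge1$ and all integers $s,t$ with $|s-t|>m$.

**M4.** (Identification) $\kappa_T=\sigma_b\sigma_z/(Tg)\to0$.

M1 is the exogeneity condition of LQ. M2 allows common factors in the instruments and regressors, but not in the errors. The centering in M3 matters: no bound is placed on the means of the inner products. When $N\vee L$ is at most a suitable power of $m$, M3 follows from conditions like M2, without any cross-sectional independence. See Proposition 2(b) in the Appendix.

For the following class, M2 and M3 hold for every $N$.

**Definition.** A panel is *regular* if M1 holds, $L\le CN$, and each of $b_t$, $\epsilon_t$ and $z_{t,i}$ has the form

$$\sum_{j\ge0}\Psi_j\eta_{t-j},\qquad \sum_{j\ge k}\|\Psi_j\|\le C(1+k)^{-\alpha}\quad(k\ge0).$$

Here $\eta_t$ is a common centered process made of blocks of bounded size. Different blocks are driven by independent components of $e_t$. Each coordinate satisfies $\|\eta_{t,i}\|_8+k^\alpha\|\eta_{t,i}-\eta_{t,i}^{(k)}\|_8\le C$.

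Within a block the dynamics and the first stage may be nonlinear. The regressors $W_{0i}y_{t-j}$ inherit this form from the covariates and errors if $\|W_{0i}\|$ and $|\beta|$ are bounded and the moving average coefficients of (2.1) decay geometrically in spectral norm.

### 3.2 Identification of the model

If $\theta$ and $\theta^*$ both solve the moment conditions, then

$$0=\Big\|\sum_i(\theta_i-\theta_i^*)\Gamma_i\Big\|_F^2\ge g|\theta-\theta^*|^2.$$

So $g>0$ identifies $\theta$, and M4 says how small $g$ may be. In a regular panel $g\le CN$, and M4 holds if $Tg/N\to\infty$.

### 3.3 Main results

**Theorem 1.** *Let M1–M4 hold with $1\le m=o(T)$. Then*

$$|\widehat\theta-\theta|=O_P\Big\{\Big(\frac{\|\Lambda\|}{Tg}\Big)^{1/2}+\frac{N^{1/2}\sigma_b}{Tg}\Big\}.$$

To compare with LQ, take the orders used in their proofs: $g\asymp N^{1+a}$, $\|\Lambda\|\asymp N^b$ and $\operatorname{tr}\Lambda\asymp N$, with $\sigma_z=N$. (We read their Assumption R5 as a statement about the largest eigenvalue, since their R2 bounds the variances.) Then $\sigma_b^2\le CN^{1+b}$. If $N^{1-a}=o(T)$, M4 holds and

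$$|\widehat\theta-\theta|=O_P(T^{-1/2}N^{-(1+a-b)/2}).$$

Their Assumption R7 requires the stronger condition $N^{2-2a}\log(T\vee N)=o(T)$. It also requires $N^{b-a-1/w}=o\{\log(T\vee N)\}$, under which our bound is $o(\lambda_TN^{-1/2+1/(2w)})$.

For inference, define $\omega^2=\max_i\operatorname{tr}(\Gamma_i\Lambda\Gamma_i')$ and

$$V_T=\operatorname{var}\Big\{T^{-2}\sum_D(b_s'b_t)^\circ(Z_s'\epsilon_t)^\circ\Big\},\qquad v_T=\frac{\omega^2}{T}+\frac{N\sigma_b^2}{T^2},\qquad \Sigma=G^{-1}V_TG^{-1}.$$

The first term of $v_T$ comes from a linear statistic and the second from a degenerate U-statistic. Either may dominate. Assumptions R1–R3, stated in the Appendix, concern the tuning parameters and non-degeneracy.

**Theorem 2.** *Let M1–M4 and R1–R3 hold. Then $\Sigma^{-1}\widehat\Sigma\to I_d$ in probability, and*

$$\widehat\Sigma^{-1/2}(\widehat\theta-\theta)\xrightarrow{\mathcal D}N(0,I_d).$$

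**Theorem 3.** (Oracle property) *Let the assumptions of Theorem 2 hold. Suppose that $\gamma_T\to\infty$ and $\gamma_Tv_T^{1/2}/g=o(\min_{\delta_\ell\ne0}|\delta_\ell|)$. Let $H$ index $\beta$ and the non-zero entries of $\delta$. Then $\mathbb P\{\operatorname{sign}(\widetilde\delta)=\operatorname{sign}(\delta)\}\to1$, and*

$$\widetilde\Sigma^{-1/2}(\widetilde\theta_H-\theta_H)\xrightarrow{\mathcal D}N(0,I_{|H|}).$$

**Corollary 1.** *Consider regular panels with an arbitrary sequence $N=N_T$, and let $1\le m=o(T)$.*

*(i) If $g\ge crN$, where $r=r_T\in(0,1]$ and $rT\to\infty$, then*

$$|\widehat\theta-\theta|=O_P\{(rNT)^{-1/2}+(rT)^{-1}\}.$$

*(ii) Suppose that $g\ge cN$ and that the spectral density matrices of $\epsilon_t$ and $b_t$ are at least $cI$. Let $m,J\to\infty$ with $J=o(T)$. Then all assumptions of Theorem 2 hold, and every eigenvalue of $\Sigma$ has exact order $1/\{T(N\wedge T)\}$.*

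Part (i) holds along every sequence of laws, so it is uniform over the class. The next theorem shows that it cannot be improved. Fix $p=0$ and $K=1$. Let $\mathcal P_r$ be the class of serially independent Gaussian regular panels with $L=N$, $\operatorname{var}(b_t)=I$, $\operatorname{var}(\epsilon_t)\succeq I/2$ and $g\ge c_0rN$. Here $c_0$ is a sufficiently small constant, and the constant in the definition of regularity is sufficiently large.

**Theorem 4.** (Minimax lower bound) *Put $\varrho=\min\{1,(rNT)^{-1/2}+(rT)^{-1}\}$ for $r\in(0,1]$.*

*(i) Suppose that $\|W_{0i}\|\le C$ and that the matrix $(N^{-1}\langle W_{0i},W_{0j}\rangle)_{i,j}$ has eigenvalues bounded away from zero. There is $c>0$, not depending on $N$, $T$ or $r$, such that every estimator $\check\beta$ satisfies*

$$\sup_{\mathcal P_r}\mathbb P(|\check\beta-\beta|\ge c\varrho)\ge1/4.$$

*(ii) Let $N$ be even, $M=1$ and $W_{01}=\begin{pmatrix}0&I_{N/2}\\0&0\end{pmatrix}$. The same bound holds for estimators of $\delta$, even if $\beta=1$ is known and $\mathbb E(X_t'b_t)\ge N/4$.*

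Thus $rT\to\infty$ is necessary and sufficient for uniform consistency. The last restriction in (ii) is the own-unit relevance condition R3 of LQ, so that condition does not restore the rate $(NT)^{-1/2}$.

Finally, a sharper analysis of the LQ estimator could not have given Corollary 1.

**Proposition 1.** *Let $p=0$, $M=K=1$, $\delta=0$ and $\beta=1$. Let $W=W_{01}$ be a symmetric permutation matrix with zero diagonal. Let $X_t=b_t\sim N(0,I)$ and $\epsilon_t\sim N(0,I+W/2)$, all independent. This panel satisfies Corollary 1(ii) with $g=N$. As $N,T\to\infty$, the profile least square estimator of LQ satisfies*

$$\widehat\delta_{LQ}=\frac{N}{2T+4N}\{1+o_P(1)\}+O_P\{(NT)^{-1/2}\}.$$

In this example their estimator is consistent only if $N=o(T)$, and has rate $(NT)^{-1/2}$ only if $N^3=O(T)$. The estimator (2.2) is consistent for all $N$, and has that rate whenever $N=O(T)$.

## 4 Practical Implementation

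### 4.1 Computation and choice of $m$, $J$ and $\gamma_T$

The method needs only $T\times T$ arrays of inner products and a regression on at most $4T$ dummy variables. No large covariance matrix is estimated or banded, and the user need not know $g$, $\Lambda$ or $\sigma_z$. In the setting of Corollary 1(ii), the choices $m=J=\lfloor T^{1/2}\rfloor$ are valid for every $N$. If the non-zero $\delta_\ell$ are bounded away from zero, so is $\gamma_T=\log T$.

### 4.2 Use of conventional instruments

Consider a regular panel with $g\ge cN$. Suppose the user also proposes an instrument matrix $O_t$ with a fixed number, at least $d$, of columns $F_\ell b_t$, where $\|F_\ell\|\le C$. Let $\widehat s$ be the smallest singular value of $(NT)^{-1}\sum_t(O_t-\bar O)'Z_t$. Least squares on these moments has error at most

$$\widehat s^{-1}\Big|(NT)^{-1}\sum_t(O_t-\bar O)'\epsilon_t\Big|=\widehat s^{-1}O_P\{(NT)^{-1/2}\},$$

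by M1 and (5.3) below. Use that estimator if $\widehat s^2>(N\wedge T)/N$, and use $\widehat\theta$ otherwise. The combination attains the better of the two rates. In particular it has rate $(NT)^{-1/2}$ when the proposed instruments are strong.

## References

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics*, 14:57–67.

Cen, Z., Chen, Y. and Lam, C. (2025). Inference on dynamic spatial autoregressive models with change point detection. arXiv:2411.18773.

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. *Econometrica*, 72:295–306.

Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory*, 28:42–86.

Dou, B., Parrella, M. L. and Yao, Q. (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics*, 194:369–382.

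Gupta, A., Qu, X. and Zhang, J. (2026). Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14:1–16.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. *Econometrica*, 74:147–192.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Annals of Statistics*, 38:1845–1884.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics*, 17:99–121.

Lam, C. and Qian, C. (n.d.). Spatial lag model with time-lagged effects and spatial weight matrix estimation. Manuscript, London School of Economics.

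Lam, C. and Souza, P. C. L. (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics*, 38:693–710.

Lee, L.-f. and Yu, J. (2014). Efficient GMM estimation of spatial dynamic panel data models with fixed effects. *Journal of Econometrics*, 180:174–197.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *Journal of Econometrics*, 141:1331–1352.

Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77:687–719.

Phillips, P. C. B. (2005). HAC estimation by automated regression. *Econometric Theory*, 21:116–142.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42:2382–2412.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Annals of Statistics*, 48:2728–2758.

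Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.

## 5 Appendix

### 5.1 Technical assumptions

**R1.** $m\to\infty$, $J\to\infty$ and $m+J=o(T)$.

**R2.** $\lambda_{\max}(G)\le Cg$ and $\lambda_{\min}(V_T)\ge cv_T$.

**R3.** $N\|\Lambda\|^2=o(T^2v_T)$.

We show below that $\|V_T\|\le Cv_T$, so R2 says that this order is attained. R3 holds if no single factor dominates the instruments, in the sense that $\|\Lambda\|/\|\Lambda\|_F\to0$. It also holds if the second term of $v_T$ is negligible compared with the first.

**Proposition 2.** *(a) A regular panel satisfies M2 and M3 for every $m$, with $\Lambda=I_L$ and $\sigma_z=N^{1/2}$.*

*(b) Suppose that M1 holds and that M2 holds with an exponent $\alpha_0>\alpha$. Suppose that the entries of $Z_t-Z_t^{(k)}$ have $L^8$ norms at most $Ck^{-\alpha_0}$. If $N\vee L\le m^{2(\alpha_0-\alpha)}$, then M3 holds with $\sigma_z=N$.*

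### 5.2 Proof of theorems

We use two standard facts about martingale differences $Y_j$. Burkholder's inequality gives $\|\sum Y_j\|_q^2\le C_q\sum\|Y_j\|_q^2$ for $q\ge2$. If $\sum\mathbb EY_j^4\to0$ and the sum of conditional variances tends in probability to a constant $s^2$, then $\sum Y_j$ converges in law to $N(0,s^2)$ (Hall and Heyde, 1980, Corollary 3.1).

By M2 and Minkowski's inequality, every matrix $F$ with $L$ columns satisfies

$$\|\,|Fb_t|\,\|_8+k^\alpha\|\,|F(b_t-b_t^{(k)})|\,\|_8\le C\{\operatorname{tr}(F\Lambda F')\}^{1/2}. \tag{5.1}$$

**Proof of Proposition 2.** (a) Let $\xi$ and $\bar\xi$ be centered vectors whose pairs of blocks $(\xi_i,\bar\xi_i)$ have bounded size and are independent over $i$. Then

$$\|(\xi'F\bar\xi)^\circ\|_4\le C\|F\|_F\max_i\|\,|\xi_i|\,\|_8\max_i\|\,|\bar\xi_i|\,\|_8. \tag{5.2}$$

To see this, apply Burkholder's inequality once to the diagonal blocks of $F$, and twice to each triangular part.

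For $x_t=\sum_j\Psi_j\eta_{t-j}$ we have $x_t-x_t^{(k)}=\sum_j\Psi_j\bar\eta_j$. Here $\bar\eta_j$ has independent centered blocks with $L^8$ norms at most $C\{1+(k-j)_+\}^{-\alpha}$. Splitting the sum at $j=k/2$ gives

$$\sum_j\|\Psi_j\|\{1+(k-j)_+\}^{-\alpha}\le Ck^{-\alpha}.$$

Burkholder's inequality now gives M2. For M3, write the difference as $(x_s-x_s^{(k)})'w_t+x_s^{(k)\prime}(w_t-w_t^{(l)})$ and expand both filters. Apply (5.2) to each term, using $\|\Psi'\bar\Psi\|_F\le n^{1/2}\|\Psi\|\|\bar\Psi\|$ for matrices with $n$ rows. The first condition of M3 follows in the same way.

(b) The Cauchy–Schwarz inequality settles the case $(z_i,z_j)$. In the other two cases, since $\operatorname{tr}\Lambda\le L^{1/2}\sigma_b$, it bounds the $L^4$ cost of lowering a coupling index to $n$ by $C\sigma(N\vee L)^{1/2}n^{-\alpha_0}$. Here the original series has index $\infty$. For $n\ge m$ this cost is at most $C\sigma n^{-\alpha}$, which proves M3 when $k\wedge l\ge m$.

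Otherwise, lower every index exceeding $m$ to $m$, at cost $C\sigma m^{-\alpha}$. The variables at times $s$ and $t$ are now independent. Condition on those at $s$, apply M2 to those at $t$, and then use (5.1) or the entrywise bound. The remaining difference is at most $C\sigma(k\wedge l)^{-\alpha_0}$. □

From now on $k$ is a power of two and $\tau_k=k^{(1-\alpha)/2}$. A superscript $(k)$ on a statistic means that it is computed from the coupled series. For fixed $T$, the coupled series converge to the original ones in $L^8$ by martingale convergence. The lemmas assume M1–M3.

**Lemma 1.** *Let either*

- *$\chi_t=\epsilon_t'Fb_t$ and $s_\chi^2=\operatorname{tr}(F\Lambda F')$, or*
- *$\chi_t=(Z_tu)'Fb_t$ with $|u|\le1$, and $s_\chi^2=\|F\|_F^2\sigma_b\sigma_z$.*

*Then for every deterministic $a\in\mathbb R^T$,*

$$\Big\|\sum_ta_t\chi_t^\circ\Big\|_2\le Cs_\chi|a|,\qquad\Big\|\sum_ta_t(\chi_t-\chi_t^{(k)})\Big\|_2\le C\tau_ks_\chi|a|.$$

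*Proof.* We claim that $\|\chi_t\|_2\le Cs_\chi$ and $\|\chi_t^{(2k)}-\chi_t^{(k)}\|_2\le Cs_\chi k^{-\alpha/2}$. In the first case, condition on the instruments and use M1, M2 and (5.1).

For the second case, a random matrix $Y$ with an independent copy $\bar Y$ satisfies

$$\mathbb E\langle F,Y\rangle^2\le\|F\|_F^2\,\|\mathbb E(Y\otimes Y)\|_F=\|F\|_F^2\,\|\langle Y,\bar Y\rangle\|_2.$$

Taking $Y=U_t=Z_tub_t'$ gives the first bound, by Hölder's inequality. Next take $Y=U_t^{(2k)}-U_t^{(k)}$, and let $\bar Y$ be the same quantity at a time $s$ with $|s-t|>m\vee2k$. Then $\langle Y,\bar Y\rangle$ is a sum of four products, two with each sign. By M3, each is within $C\sigma_b\sigma_zk^{-\alpha}$ in $L^2$ of $(b_s'b_t)^\circ(u'Z_s'Z_tu)^\circ$. The claim follows.

The $\chi_t^{(1)}$ are independent. The increments $\chi_t^{(2k)}-\chi_t^{(k)}$ are centered and $2k$-dependent, so their weighted sum has norm at most $Ck^{1/2}k^{-\alpha/2}s_\chi|a|$. Summing over $k,2k,4k,\dots$ proves the lemma. □

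The same summation shows, for deterministic vectors $u_t$, that

$$\Big\|\sum_tu_t'\epsilon_t\Big\|_2^2+\tau_k^{-2}\Big\|\sum_tu_t'(\epsilon_t-\epsilon_t^{(k)})\Big\|_2^2\le C\sum_t|u_t|^2. \tag{5.3}$$

The same holds for $b_t$ when $\Lambda=I$.

We treat the score and the matrix $\widehat G$ together. For $|u|,|\bar u|\le1$, consider

- case (S): $(x_t,w_t,\sigma)=(Z_tu,\epsilon_t,N^{1/2})$;
- case (G): $(x_t,w_t,\sigma)=(Z_tu,Z_t\bar u,\sigma_z)$.

Put $A_{st}=(b_s'b_t)^\circ$, $R_{st}=(x_s'w_t)^\circ$, $U^x_t=x_tb_t'$ and $\Gamma_x=\mathbb EU_t^x$, and similarly for $w$. Define $\psi_{st}$ by

$$A_{st}R_{st}=\langle\Gamma_x,\Gamma_w\rangle+\langle\Gamma_x,U_t^w-\Gamma_w\rangle+\langle U_s^x-\Gamma_x,\Gamma_w\rangle+\psi_{st}. \tag{5.4}$$

In case (S), $\Gamma_w=0$. In both cases,

$$\psi_{st}^{(k)}=\langle U_s^{x,(k)}-\Gamma_x,\ U_t^{w,(k)}-\Gamma_w\rangle\qquad\text{if }|s-t|\ge k. \tag{5.5}$$

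**Lemma 2.** *(i) For deterministic $a\in\mathbb R^D$, we have $\|a'A\|_2\le C\sigma_b|a|$ and $\|a'(A-A^{(k)})\|_2\le C\tau_k\sigma_b|a|$. The same bounds hold for $R$ with $\sigma$ in place of $\sigma_b$.*

*(ii) For a deterministic array $\varphi$ with bounded entries,*

$$\Big\|\sum_D\varphi_{st}\psi_{st}\Big\|_2\le CT\sigma_b\sigma,\qquad\Big\|\sum_D\varphi_{st}(\psi_{st}-\psi^{(k)}_{st})\Big\|_2\le C\tau_kT\sigma_b\sigma.$$

*Proof.* By M2, M3 and (5.1), $\|A_{st}^{(k)}\|_4\le C\sigma_b$ and $\|A_{st}^{(2k)}-A_{st}^{(k)}\|_4\le C\sigma_bk^{-\alpha}$, and similarly for $R$. So the increment of $A_{st}R_{st}$ from level $k$ to level $2k$ has $L^2$ norm at most $C\sigma_b\sigma k^{-\alpha}$. The increments of the two linear terms in (5.4) are conditional expectations of such an increment, taken at a pair with $|s-t|>m\vee 2k$. Hence the increment of $\psi_{st}$ obeys the same bound.

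Call a pair *far* if $|s-t|\ge2k$, and *near* otherwise. At a far pair, the increments of $A$, $R$ and $\psi$ integrate to zero over the variables at either time. Increments at two far pairs are therefore orthogonal unless each time in one pair is within $2k$ of a time in the other. Each is thus correlated with at most $Ck^2$ others. The far pairs contribute at most $Ck^{1-\alpha}\sigma_b|a|$ in (i), and $Ck^{1-\alpha}T\sigma_b\sigma$ in (ii).

In (i), the increments at near pairs are centered, and each is independent of all but $Ck^2$ of the others. In (ii), there are at most $4kT$ near pairs and we use the triangle inequality. Both give the same bounds as for far pairs.

At level one the variables are independent over time, and the orthogonality argument applies to all pairs. Summing the increments completes the proof. □

The next lemma controls the effect of the projection $P$.

**Lemma 3.** *Let $\varphi^1,\dots,\varphi^J$ be uniformly bounded deterministic arrays, and put*

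$$\Delta_j=T^{-2}\sum_D\varphi^j_{st}\{(PA)_{st}(PR)_{st}-A_{st}R_{st}\}.$$

*Then $\mathbb E(J^{-1}\sum_j\Delta_j^2)^{1/2}\le C\sigma_b\sigma/T$ for any $J\ge1$. In case (S), if $m\to\infty$ and R3 holds, this expectation is $o(v_T^{1/2})$.*

*Proof.* Let $\Phi_j$ be the diagonal matrix with diagonal $\varphi^j$. Then $\Delta_j=T^{-2}A'\Xi_jR$, where

$$\Xi_j=P\Phi_jP-\Phi_j=-Q\Phi_j-P\Phi_jQ,\qquad\|\Xi_j\|_F^2\le CT.$$

Hence

$$|A'\Xi_jR|\le|QA|\,|Q\Phi_jR|+|Q\Phi_jPA|\,|QR|.$$

Lemma 2(i) gives $\mathbb E|FA|^2\le C\sigma_b^2\|F\|_F^2$ for every matrix $F$, and similarly for $R$. One factor in each product above does not depend on $j$. The Cauchy–Schwarz inequality therefore gives the first assertion.

In case (S), the same argument shows that replacing $(A,R)$ by $(A^{(k)},R^{(k)})$ changes the expectation by at most $C\tau_kv_T^{1/2}$. So it suffices to prove, for fixed $k$, for $m>7k$ and for any deterministic $\Xi$, that

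$$\mathbb E(A^{(k)\prime}\Xi R^{(k)})^2\le C_k\|\Xi\|_F^2\,N\sigma_b(\sigma_b+T\|\Lambda\|). \tag{5.6}$$

Indeed, for $\Xi=\Xi_j$ the right side divided by $T^4$ is at most $C_k(v_T/T+v_T^{1/2}N^{1/2}\|\Lambda\|/T)$. This is $o(v_T)$ by R3.

Drop the superscript. For pairs $i,l,i',l'\in D$, put $\mathcal E=\mathbb E(A_iR_lA_{i'}R_{l'})$. Hölder's inequality gives $|\mathcal E|\le CN\sigma_b^2$. Since $2|\Xi_{il}\Xi_{i'l'}|\le\Xi_{il}^2+\Xi_{i'l'}^2$, it is enough to bound $\sum_{i',l'}|\mathcal E|$ for fixed $i,l$.

Link two of the eight endpoints if their times differ by less than $k$. The resulting clusters carry independent variables. No cluster contains both ends of a pair, because $m>7k$. If some cluster is a singleton, then $\mathcal E=0$. Call a cluster *free* if it contains no end of $i$ or $l$.

There are at most $C_k$ choices of $(i',l')$ with no free cluster. They contribute at most $C_kN\sigma_b^2$.

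If $\mathcal E\ne0$, a free cluster consists of one end of $i'$ and one end of $l'$. The latter cannot be the end carrying $\epsilon$, since $\mathbb E(\epsilon_tb_s')=0$ for all $s,t$. So there is at most one free cluster, and there are at most $C_kT$ such choices of $(i',l')$.

Integrating over that cluster replaces $A_{i'}R_{l'}$ by a variable $\epsilon_t'Fb_{t'}$, where $F=\mathbb E(x_sb_{s'}')$. We have $\|F\|_F^2\le\|\operatorname{var}(b_t)\|\,\mathbb E|x_s|^2\le CN\|\Lambda\|$. By M1 and M2, $\|\epsilon_t'Fb_{t'}\|_2\le CN^{1/2}\|\Lambda\|$. Since $\|A_iR_l\|_2\le CN^{1/2}\sigma_b$, we get $|\mathcal E|\le CN\sigma_b\|\Lambda\|$. This proves (5.6). □

In case (S), put $\zeta_t=\epsilon_t'\Gamma_xb_t$ and

$$S(\varphi)=T^{-2}\sum_D\varphi_{st}A_{st}R_{st}=T^{-2}\sum_D\varphi_{st}(\zeta_t+\psi_{st}).$$

Lemmas 1 and 2 give, uniformly over bounded arrays,

$$\|S(\varphi)\|_2\le Cv_T^{1/2},\qquad\|S(\varphi)-S^{(k)}(\varphi)\|_2\le C\tau_kv_T^{1/2}. \tag{5.7}$$

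Since $S^{(k)}(\varphi)$ is centered when $m\ge k$, we have $\mathbb ES(\varphi)=o(v_T^{1/2})$ under R1.

**Lemma 4.** *Let R1 and R3 hold, and let $\varphi$ be any sequence of uniformly bounded deterministic arrays. Then $Y=S(\varphi)/v_T^{1/2}$ satisfies*

$$\mathbb Ee^{\mathrm i\lambda Y}-e^{-\lambda^2\mathbb EY^2/2}\to0\qquad\text{for every real }\lambda.$$

*Proof.* The conclusion is preserved under approximation in $L^2$. By (5.7) we may work at a fixed level $k$.

Divide time into blocks of fixed length $n$, separated by gaps of length $k$. Delete the terms $\zeta_t$ and $\psi_{st}$ that have a time in a gap. By the orthogonality used above, the deleted part has second moment at most $C_kv_T/n$. So we may also work with the blocks alone, for fixed $n$. Constants below may depend on $k$ and $n$.

The blocks $\xi_j$ are independent. Once $m>n$, no pair in $D$ lies within one block. The normalized statistic is then $\sum_jY_j$, where

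$$Y_j=\ell_j(\xi_j)+\sum_{i<j}h_{ij}(\xi_i,\xi_j).$$

Each $\ell_j$ is centered, and each $h_{ij}$ integrates to zero in either argument. By M2 and (5.1), $\|\zeta_t\|_4\le C\omega$ and $\|\psi^{(k)}_{st}\|_4\le CN^{1/2}\sigma_b$. Hence

$$\|\ell_j\|_4\le CT^{-1/2},\qquad\|h_{ij}\|_4\le C/T.$$

We also need the norm of $h_{ij}$ as an integral operator. If $\|F\|_F=1$, then $\|x_s'Fb_s\|_2\le C(N\|\Lambda\|)^{1/2}$ and $\|\epsilon_t'Fb_t\|_2\le C\|\Lambda\|^{1/2}$. Let $f$ and $\bar f$ be functions of the blocks containing $s$ and $t$, with unit $L^2$ norms. By (5.5) and duality,

$$|\mathbb E(\psi_{st}f\bar f)|\le\|\mathbb E\{(U_s^x-\Gamma_x)f\}\|_F\,\|\mathbb E(U_t^\epsilon\bar f)\|_F\le CN^{1/2}\|\Lambda\|.$$

So $\|h_{ij}\|_{\rm op}=o(1/T)$ uniformly, by R3.

We now follow the martingale argument of Hall (1984). Burkholder's inequality, applied conditionally on $\xi_j$, gives $\|Y_j\|_4\le CT^{-1/2}$. Thus $\sum_j\mathbb EY_j^4\to0$. Up to a constant, the sum of conditional variances is

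$$2\sum_i\sum_{j>i}\mathbb E(\ell_jh_{ij}\mid\xi_i)+\sum_i\sum_{j>i}\mathbb E(h_{ij}^2\mid\xi_i)+2\sum_{i<i'}\sum_{j>i'}\mathbb E(h_{ij}h_{i'j}\mid\xi_i,\xi_{i'}).$$

The first two sums have independent terms in $i$. Their variances are at most $CT\{T\cdot o(T^{-1})\,T^{-1/2}\}^2=o(1)$ and $CT(T\cdot T^{-2})^2=o(1)$.

The third sum has orthogonal terms in $(i,i')$, and

$$\|\mathbb E(h_{ij}h_{i'j}\mid\xi_i,\xi_{i'})\|_2\le\|h_{ij}\|_{\rm op}\|h_{i'j}\|_2=o(T^{-2}).$$

Its variance is therefore $o(1)$ as well. The martingale central limit theorem applies along every subsequence on which the variance converges. □

Write $S_{ij}=S(\varphi)$ for $\varphi_{st}=\phi_i(s)\phi_j(t)$. For fixed $k$, let $(\mathbf U,\mathbf E)$ be centered Gaussian matrices whose joint covariance is the long-run covariance of $(U_t^{x,(k)},U_t^{\epsilon,(k)})$. Denote the blocks of this covariance by $K_{UU}$, $K_{UE}$, $K_{EU}$ and $K_{EE}$. Put

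$$\Omega_1=\operatorname{var}\langle\Gamma_x,\mathbf E\rangle,\qquad\Omega_2=\langle K_{UU},K_{EE}\rangle,\qquad\Omega_3=\langle K_{UE},K_{EU}\rangle.$$

The Gaussian fourth moment formula gives $\Omega_2+\Omega_3=\operatorname{var}\langle\mathbf U,\mathbf E\rangle$.

**Lemma 5.** *Under R1, for fixed $k$ and uniformly in $0\le i,j,i',j'\le J$,*

$$\mathbb E S^{(k)}_{ij}S^{(k)}_{i'j'}=1_{\{i=i'=0,\,j=j'\}}\frac{\Omega_1}{T}+1_{\{i=i',\,j=j'\}}\frac{\Omega_2}{T^2}+1_{\{i=j',\,j=i'\}}\frac{\Omega_3}{T^2}+o(v_T).$$

*Proof.* Let $m>3k$ and drop the superscript. We have $\mathbb E(\zeta_{t'}\psi_{st})=0$, since one of $s,t$ is at distance at least $k$ from the other two times.

The expectation $\mathbb E(\psi_{st}\psi_{s't'})$ vanishes unless $(s',t')$ equals $(s+h,t+h')$ or $(t+h,s+h')$ with $|h|,|h'|<k$. In those cases the two groups of times are independent, so the expectation depends only on $h$ and $h'$. By (5.5), its sum over $h,h'$ is $\Omega_2$ in the first case and $\Omega_3$ in the second. Also $\sum_h\mathbb E(\zeta_t\zeta_{t+h})=\Omega_1$.

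These individual expectations are bounded by $CN\sigma_b^2$ and $C\omega^2$ respectively. Replace $\phi_j(t+h)$ by $\phi_j(t)$, and replace $D$ by the full square. The total error is at most $C_kv_T(m+J)/T$. Orthonormality of the $\phi_j$ then gives the formula. □

**Proof of Theorem 1.** The vector $\mu$ and the means of the observed series contribute only row and column effects to the arrays in (2.2). The means of the inner products are lag effects. All of these are removed by $P$. Thus $\pi=PA$ and $\widehat G(\widehat\theta-\theta)=\widehat S$, where

$$u'\widehat S=T^{-2}(PA)'(PR)\ \text{ in case (S)},\qquad u'\widehat G\bar u=T^{-2}(PA)'(PR)\ \text{ in case (G)}.$$

Take $u$ and $\bar u$ among the columns of $g^{1/2}G^{-1/2}$. They have norm at most one, and $\|\Gamma_x\|_F^2=g$. In case (G) also $\|\Gamma_w\|_F^2=g$. By (5.4) and Lemmas 1–3,

$$u'\widehat G\bar u=T^{-2}|D|\,u'G\bar u+O_P(g\kappa_T^{1/2}+g\kappa_T),$$

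$$u'\widehat S=O_P\{(g\|\Lambda\|/T)^{1/2}+N^{1/2}\sigma_b/T\}.$$

Since $|D|/T^2\to1$, we get $G^{-1/2}\widehat GG^{-1/2}\to I$ in probability. Hence $|\widehat\theta-\theta|\le O_P(1)\,g^{-1/2}|G^{-1/2}\widehat S|$, which is the stated bound. □

**Proof of Theorem 2.** By R2 and (5.7), it suffices to consider subsequences on which $G/g$ and $V_T/v_T$ have positive definite limits. Fix a unit vector $u$. Lemma 3 gives $u'\widehat S=S_{00}+o_P(v_T^{1/2})$. Lemma 4 and the Cramér–Wold device then give $V_T^{-1/2}\widehat S\to N(0,I)$ in law. As $G^{-1}\widehat G\to I$ in probability, it remains to prove that

$$u'\widehat Vu=u'V_Tu+o_P(v_T). \tag{5.8}$$

Put $Y_j=S_{0j}(S_{0j}+S_{j0})/v_T$ for $1\le j\le J$. Use Lemma 5 and (5.7), letting first $T$ and then $k$ tend to infinity. This shows that

$$\max_j|\mathbb EY_j-u'V_Tu/v_T|\to0.$$

It also shows that the cross moments of $(S_{0j},S_{j0})$ and $(S_{0j'},S_{j'0})$ are $o(v_T)$, uniformly in $j\ne j'$.

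Take any sequence of pairs $j\ne j'$. Apply Lemma 4 to linear combinations of the four weights. Along a further subsequence, the two normalized vectors converge, in law and in second moments, to independent Gaussian vectors with bounded covariances. Consequently

$$\lim_{B\to\infty}\limsup_T\max_j\mathbb E(|Y_j|-B)_+=0,$$

and the covariances between distinct $Y_j$ clipped to $[-B,B]$ tend to zero uniformly. Since $J\to\infty$, Chebyshev's inequality gives

$$J^{-1}\sum_jY_j=u'V_Tu/v_T+o_P(1). \tag{5.9}$$

For the feasible statistics,

$$u'\widehat S_{0j}=S_{0j}+\Delta_j-u'\widehat G^j(\widehat\theta-\theta).$$

Here $\Delta_j$ is as in Lemma 3, and the entries of $\widehat G^j$ are $T^{-2}\sum_D\phi_j(t)(PA)_{st}(PR)_{st}$ in case (G).

We have $T^{-2}\sum_D\phi_j(t)=O(m/T)$. By (5.4) and Lemmas 1–3, the root mean square of $\|\widehat G^j\|$ over $j$ is $O_P\{g(m/T+\kappa_T^{1/2}+\kappa_T)\}=o_P(g)$. Also $|\widehat\theta-\theta|=O_P(v_T^{1/2}/g)$. With Lemma 3, this gives

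$$J^{-1}\sum_j(u'\widehat S_{0j}-S_{0j})^2=o_P(v_T).$$

The same holds for $\widehat S_{j0}$. Now (5.7), (5.9) and the Cauchy–Schwarz inequality give (5.8). □

**Proof of Theorem 3.** By Theorem 2 and R2, $|\widehat\theta-\theta|=O_P(v_T^{1/2}/g)$. Each $\widehat\Sigma_{\ell\ell}^{1/2}$ has exact order $v_T^{1/2}/g$ with probability tending to one. The conditions on $\gamma_T$ therefore imply that exactly the set $H$ is retained, with probability tending to one.

The submodel indexed by $H$ is correctly specified. Its matrices $G$ and $V_T$ are principal submatrices of the full ones, so the proof of Theorem 2 applies to it with the same $g$ and $v_T$. This gives the normal limit. It also gives $|\widetilde\theta_H-\theta_H|=O_P(v_T^{1/2}/g)$, and hence the signs. □

**Proof of Corollary 1.** Part (i) follows from Proposition 2(a) and Theorem 1.

For (ii), regularity gives $\|\Gamma_i\|\le C$. Hence $\lambda_{\max}(G)\le C(N\wedge L)$, and so $L\asymp N$ and $v_T\asymp N/T+N^2/T^2$. Thus M4, R3 and the first part of R2 hold. It remains to bound $V_T$ from below. For $|u|=1$, Lemma 5 and (5.7) give

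$$u'V_Tu\ge\Omega_1/T+T^{-2}\operatorname{var}\langle\mathbf U,\mathbf E\rangle-C\tau_kv_T-o(v_T). \tag{5.10}$$

By (5.3), for all large $k$ the spectral densities of $\epsilon^{(k)}$ and $b^{(k)}$ are at least $cI$. From here on $c$ does not depend on $k$. Conditioning on the instruments gives

$$\operatorname{var}\langle F,\mathbf E\rangle\ge c\,\mathbb E|Fb_t|^2\ge c\|F\|_F^2.$$

So $\Omega_1\ge cN$, which suffices when $N\le T$.

Now let $N>T$, and drop the superscript $(k)$. Let $f_t$ be the conditional expectation of $x_t$ given all innovations of the instruments, including their copies. Then $f_t$ is stationary and $k$-dependent, and

$$U_t^x=f_tb_t'+(x_t-f_t)b_t'.$$

The first term is a function of the conditioning variables. The second term and $U_t^\epsilon$ have conditional mean zero. Hence $\mathbf U=\mathbf U_1+\mathbf U_2$, with $\mathbf U_1$ independent of $(\mathbf U_2,\mathbf E)$. It follows that

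$$\operatorname{var}\langle\mathbf U,\mathbf E\rangle\ge c\,\mathbb E\|\mathbf U_1\|_F^2=c\sum_{|h|<k}\big[\mathbb E\{(f_0'f_h)(b_0'b_h)\}-\|\Gamma_x\|_F^2\big].$$

By (5.2), $b_0'b_h$ has standard deviation $O(N^{1/2})$, while $\|f_0'f_h\|_2\le CN$. So the last sum equals

$$\sum_h\mathbb E(f_0'f_h)\,\mathbb E(b_0'b_h)+O(kN^{3/2}).$$

By Parseval's identity and the spectral lower bound, the main term is at least $cL\,\mathbb E|f_0|^2$. Also $\Gamma_x=\mathbb E(f_0b_0')$, so $\mathbb E|f_0|^2\ge c\|\Gamma_x\|_F^2\ge cN$. Therefore

$$\operatorname{var}\langle\mathbf U,\mathbf E\rangle\ge cN^2-CkN^{3/2}.$$

Fixing $k$ large in (5.10) proves R2. The eigenvalues of $\Sigma$ then have order $v_T/N^2\asymp1/\{T(N\wedge T)\}$. □

**Proof of Theorem 4.** We use Le Cam's two-point method with a random first stage. Random first stages are used for estimation by Chamberlain and Imbens (2004).

Let $b_t,\nu_t,e_t$ be independent $N(0,I_n)$ vectors. For an $n\times n$ matrix $\Pi$, a number $0\le h\le1/20$ and $\lambda\in\{0,r\}$, put

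$$x_t=\Pi b_t+\nu_t,\qquad\epsilon_t^*=se_t-h(1+\lambda)\nu_t,\qquad s^2=1-h^2(\lambda+\lambda^2),$$

$$w_t=hx_t+\epsilon_t^*=h(\Pi b_t-\lambda\nu_t)+se_t.$$

For (i), take $n=N$, $X_t=x_t$, $\epsilon_t=\epsilon_t^*$, $\delta=0$ and $\beta=1+h$. Then $y_t=x_t+w_t$. The matrices $\Gamma_i$ are $\beta W_{0i}\Pi$ and $\Pi$.

For (ii), take $n=N/2$ and two further independent standard normal vectors $b_t^*,e_t^*$. The instruments are $(b_t^*,b_t)$. Put $X_t=(b_t^*,x_t)$, $\epsilon_t=(\epsilon_t^*-he_t^*,e_t^*)$, $\beta=1$ and $\delta=h$. Then

$$y_t=(b_t^*+w_t,\ x_t+e_t^*),\qquad G=\operatorname{diag}(\|\Pi\|_F^2,\ n+\|\Pi\|_F^2).$$

The own-unit covariance is $n+\operatorname{tr}\Pi$.

In both cases the data are a fixed function of $(b_t,x_t,w_t)_{t\le T}$ and of independent variables with a fixed law. It suffices to compare $h=0$ with $h>0$ in the experiment $(b,x,w)$.

*First comparison.* Take $\lambda=0$ and $\Pi=r^{1/2}I$. Both laws belong to the class, since $I$ is orthogonal to every $W_{0i}$. Their Kullback–Leibler divergence is $h^2rnT/2$. Let

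$$h_1=\min\{1,(rnT)^{-1/2}\}/20.$$

By Pinsker's inequality the total variation distance at $h=h_1$ is at most $1/40$. So every estimator errs by at least $h_1/2$, with probability at least $1/4$, under one of the two laws.

*Second comparison.* Take $\lambda=r$, and let $\Pi$ have independent $N(0,r/n)$ entries. For a matrix $F$ of bounded norm, $\operatorname{tr}(\Pi'F\Pi)$ has mean $r\operatorname{tr}F$ and variance $O(r^2)$. Also $\operatorname{var}(\operatorname{tr}\Pi)=r$, and $\mathbb P(\|\Pi\|>3)\to0$ as $n\to\infty$. So for $n\ge n_0$, with $n_0$ free of $r$ and $T$, the law belongs to the class with prior probability at least $7/8$.

Condition on $b$, and let $\mathcal K=(b_s'b_t/n)_{s,t\le T}$. Under the mixture, the $n$ rows of $(x,w)$ are independent centered Gaussian vectors with covariance

$$\Sigma_h=\begin{pmatrix}I+r\mathcal K&hr(\mathcal K-I)\\hr(\mathcal K-I)&I+h^2r(\mathcal K-I)\end{pmatrix}.$$

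Consider two centered Gaussian laws, one with covariance at least $I$, whose covariances differ by $\Delta$ in Frobenius norm. Their total variation distance is at most $2\Delta$. This is trivial for $\Delta>1/2$. Otherwise it follows from Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

Here $\Sigma_0\succeq I$ and $\Delta^2\le3nh^2r^2\|\mathcal K-I\|_F^2$. Since $\mathbb E\|\mathcal K-I\|_F^2=T(T+1)/n$, the two mixtures are within $5hrT$ in total variation. This is at most $1/4$ for

$$h_2=\min\{1,(rT)^{-1}\}/20.$$

Under one of the mixtures, any estimator errs by at least $h_2/2$ with probability at least $3/8$. Some law in the class therefore has error probability at least $1/4$.

If $n<n_0$, then $h_2\le n_0^{1/2}h_1$ and the first comparison suffices. As $\max(h_1,h_2)\ge c\varrho$, the proof is complete. □

**Proof of Proposition 1.** Let $B$ be the sample covariance matrix of $b_t$. Let $E$ be the sample cross-covariance matrix of $\epsilon_t$ and $b_t$. Put $F=W(B+E)$, $t_0=\operatorname{tr}E/\operatorname{tr}B$ and $t_1=\operatorname{tr}F/\operatorname{tr}B$. Equations (2.4)–(2.5) of LQ reduce to

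$$\widehat\delta_{LQ}=\langle F-t_1B,\ E-t_0B\rangle/\|F-t_1B\|_F^2.$$

Put $q=N+2N^2/T$ and $\varepsilon=(NT)^{-1/2}$. The matrix $B$ is a normalized Wishart matrix with $T-1$ degrees of freedom. Its moments give

$$\operatorname{tr}B=N\{1+o_P(1)\},\qquad\operatorname{tr}(WB)=O_P(N\varepsilon),$$

$$\mathbb E\operatorname{tr}B^2\sim N+N^2/T,\qquad\mathbb E\operatorname{tr}B^3=O(q^2/N).$$

The Gaussian Poincaré inequality gives $\operatorname{var}(\operatorname{tr}B^2)\le C\,\mathbb E\operatorname{tr}B^3/T=O(q^2\varepsilon^2)$.

Given the instruments, $\operatorname{vec}E$ is centered Gaussian with covariance $B\otimes(I+W/2)/(T-1)$. Hence $t_0$ and $t_1$ are $O_P(\varepsilon)$, while $\langle B,E\rangle$ and $\langle WB,E\rangle$ are $O_P(q\varepsilon)$.

The conditional means of $\|E\|_F^2$ and $\langle WE,E\rangle$ are $N\operatorname{tr}B/(T-1)$ and half of this. Their conditional variances are $O(N\operatorname{tr}B^2/T^2)=O_P(q^2\varepsilon^2)$.

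The numerator is therefore $\{1+o_P(1)\}N^2/(2T)+O_P(q\varepsilon)$, and the denominator is $q\{1+o_P(1)\}$. This gives the expansion. Finally, $\Gamma_1=W$ and $\Gamma_2=I$, so $G=NI_2$. □
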